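\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HT}{H_{\mathcal T}}
\newcommand{\HK}{H_{\mathcal K}}
\newcommand{\Solve}{\textsc{Solve}}

\title{Trajectory-Restricted Hoffman Constants and the Exact Solution\\ of Linear and Convex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By results of Tardos and of Vavasis and Ye, a linear program can be solved exactly with a number of arithmetic operations polynomial in its dimension and in the logarithm of a global Hoffman-type constant, a maximum over all bases. We ask how far this constant can be localized. We give a randomized algorithm that exactly solves any convex quadratic program having an optimal solution. Its expected number of operations is polynomial in the dimension and in the logarithm of the largest constant among the bases on a single homotopy path. The path is obtained by tilting the cost in a generic nonnegative direction. The bound does not otherwise depend on the data, the strict complementarity margin, the length of the path, or the faces off the path. In particular, the LASSO can be solved exactly at a cost governed by the supports on its randomly weighted regularization path, and linear programming needs only polylogarithmic dependence on the conditioning of the feasible bases. We then show that localizing to the optimal face alone is as hard as strongly polynomial linear programming. Feasibility of integer linear inequalities reduces, in strongly polynomial time, to linear programs whose optimal basis is unique, nondegenerate, and close to a signed identity matrix.
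\end{abstract}

\section{Introduction}

A Hoffman constant converts the residual of a polyhedral system into a distance to its solutions. Such constants control two kinds of algorithms. First-order methods converge linearly, with iteration counts polynomial in the constant. Exact algorithms in the tradition of \citet{Tardos} and \citet{VY} use a number of arithmetic operations polynomial in the dimension and in the \emph{logarithm} of the constant, whatever the cost and right-hand side. In both theories the constant is classically global, so one nearly singular submatrix spoils the guarantee even if it is irrelevant to the solution.

For the proximal gradient method, \citet{CMYa} showed that only the region visited by the iterates matters. For the LASSO they distinguish three constants: the global one, the largest one along a trajectory of active sets, and that of the optimal face. Their work suggests that the difficulty of a polyhedral problem is set by the geometry along a route to its solution.

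In this paper, we ask which of these three constants governs the cost of an \emph{exact} solution. We consider convex quadratic programs
\begin{equation}\label{eq:qp}
\min_{x\in\R^d}\ \tfrac12x^\top Qx+c^\top x\qquad\text{subject to}\qquad Gx=b,\quad x\ge0,
\end{equation}
which include linear programs, the LASSO, and support vector machines (SVMs). Our trajectory is not the sequence of proximal gradient iterates. It is the homotopy path of solutions for the costs $c+tw$, $t\ge0$, where $w\ge0$ is a generic direction. For a linear program this is a shadow-vertex simplex path, and for the LASSO it is a regularization path with slightly randomized weights.

Our first result is that the trajectory constant suffices. Any instance of \eqref{eq:qp} with an optimal solution can be solved exactly in an expected $\poly(d,\log\HT)$ operations, where $\HT$ is the largest constant of a basis on the path (Theorem~\ref{thm:main}). The algorithm does not trace the path, so its length is irrelevant. Apart from the use of randomness and the degree of the polynomial, this one statement contains the bounds of Tardos and Vavasis--Ye, that of \citet{Ye} for Markov decision processes, and that of \citet{Vegh} for separable quadratic flows. It also improves the dependence on the local condition number of \citet{DH} from polynomial to polylogarithmic.

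Our second result is that the optimal face is a different matter. An algorithm for linear programming with $\poly(d)$ operations whenever the optimal basis has constant at most $3$ would solve every system of integer linear inequalities in polynomially many operations (Theorem~\ref{thm:hard}). This is the integer-data form of the ninth problem of \citet{Smale}. A similar statement holds for the LASSO.

Section~\ref{sec:background} reviews earlier work and fixes notation. Section~\ref{sec:main} states the two theorems and explains their proofs. Section~\ref{sec:cases} applies the first to the LASSO, SVMs, and linear programs, and Section~\ref{sec:discussion} discusses what remains open. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Related Work}

\paragraph{Restricted Regularity.} \citet{CMYa} introduced trajectory-restricted error bounds and Hoffman constants, and \citet{CMYb} bound such constants for sparse regularizers. These results concern rates of approximation, and the LASSO rate in the first paper also involves the strict complementarity margin. \citet{Xiong} bounds the iterations of a first-order method for linear programming in terms of the optimal basis, again together with a margin.

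\paragraph{Exact Algorithms with Global Constants.} \citet{Tardos} solved linear programs with a number of operations depending only on the integer matrix $G$. \citet{VY} obtained $\poly(d,\log\bar\chi_G)$ for real matrices, where $\bar\chi_G=\max_B\|G_B^{-1}G\|_2$ is a maximum over all column bases. Later work made this bound invariant under column scaling \citep{DHNV}, derived it from approximate solvers \citep{DNV}, and gave oracle versions \citep{DVZ}. For quadratic objectives, \citet{GS} extended Tardos's method with a dependence on subdeterminants, and \citet{Vegh} gave a strongly polynomial algorithm for separable quadratic flows. Another line of work uses a different parameter, the straight-line complexity of the central path \citep{ADLNV,DKNOV}.

\paragraph{Exact Algorithms with Local Constants.} The closest results restrict attention to feasible bases. Suppose that in every feasible basis of an inequality system, each unit normal has distance at least $\delta$ from the span of the others. \citet{DH} give a shadow simplex method whose expected cost is polynomial in the dimension and in $1/\delta$; see also \citet{EV}. For discounted Markov decision processes, \citet{Ye} obtained a logarithmic dependence on the horizon by using their special structure. We are not aware of an earlier general bound that is polylogarithmic in the conditioning of the feasible bases, or of the bases on one path, and free of any margin.

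\paragraph{Borrowed Techniques.} Fixing one variable at a time from approximate solutions is Tardos's idea. Random perturbation is a standard way to create margins \citep{ST}. We find unknown scales by the parametric search of \citet{Megiddo}. Our reduction combines the encoding of circuits by linear inequalities \citep{DLR}, self-dual linear programs, and the determinant algorithm of \citet{MV}.

\subsection{Problem Setup and the Homotopy Path}

\begin{assumption}[Solvability]\label{ass}
The matrix $Q$ is symmetric positive semidefinite, $G\in\R^{m\times d}$ has full row rank (possibly $m=0$), and \eqref{eq:qp} has an optimal solution.
\end{assumption}

\paragraph{Model of Computation.} The data are real numbers. An \emph{operation} is an addition, subtraction, multiplication, division, comparison, or coin flip. There is no floor function. All polynomials denoted by $\poly$ are universal.

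\paragraph{Optimality Conditions.} Fix $w\in[0,1]^d$ and replace $c$ by $c+tw$, where $t\ge0$. The objective remains bounded below on the feasible set, so its minimum is attained \citep{FW}. The optimal primal--dual pairs $(x,s)$ at time $t$ are the solutions of
\begin{equation}\label{eq:lin}
Gx=b,\qquad s-Qx-c-tw\in\operatorname{range}(G^\top)
\end{equation}
that satisfy $x,s\ge0$ and $x^\top s=0$. We call $s$ a \emph{multiplier}. As usual in convex optimization, all optimal $x$ have the same multipliers.

\subsection{Bases and Their Hoffman Constants}

A set $B\subseteq[d]$, with complement $N$, is a \emph{basis} if $G_B$ has full row rank and $Q_{BB}$ is positive definite on $\ker G_B$. For $Q=0$ this is the usual notion. For a basis, \eqref{eq:lin} has exactly one solution for each choice of $(s_B,x_N)$, given by the \emph{tableau}
\begin{equation}\label{eq:tab}
x_B=\bar x_B(t)+Ps_B-E^\top x_N,\qquad s_N=\bar s_N(t)+Es_B+Sx_N .
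\end{equation}
The matrices $P,E,S$ depend only on $Q,G,B$. Any two solutions of the homogeneous form of \eqref{eq:lin} satisfy $x^\top s'=x^\top Qx'$. Since this form is symmetric and positive semidefinite, the off-diagonal blocks are indeed $-E^\top$ and $E$, and $P,S$ are symmetric positive semidefinite. The \emph{basic variables} are
\begin{equation}\label{eq:basic}
\bar x_B(t)=\bar x_B(0)-tPw_B,\qquad \bar s_N(t)=\bar s_N(0)+t(w_N-Ew_B).
\end{equation}
We pad $\bar x$ and $\bar s$ with zeros. The basis is \emph{optimal at $t$} if $\bar x(t),\bar s(t)\ge0$.

\begin{lemma}\label{lem:basis}
Under Assumption~\ref{ass}, some basis is optimal at each $t\ge0$.
\end{lemma}
\begin{proof}
Let $x$ be a vertex of the optimal set, with support $F$. If $v$ is supported on $F$ with $Gv=0$ and $Qv=0$, then $x\pm\epsilon v$ is optimal for small $\epsilon$, so $v=0$. Hence $Q_{FF}$ is positive definite on $\ker G_F$. Let $s$ be a vertex of the set of multipliers. The columns $G_i$ with $s_i=0$ span $\R^m$. Add such indices to $F$, each increasing the rank, until the rank is $m$. The kernel does not grow, so the result is a basis, and its basic solution is $(x,s)$.
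\end{proof}

\begin{definition}[Hoffman Constant of a Basis]
For a basis $B$, let $H_B:=1+\max_{j\in N}\sum_{i\in B}|E_{ji}|$, where an empty maximum is $0$.
\end{definition}

By \eqref{eq:tab}, solutions of \eqref{eq:lin} with $x_N=0$ satisfy $\|s-\bar s\|_\infty\le H_B\|s_B\|_\infty$. This is a Hoffman bound for the multipliers, restricted to one face. For a linear program $E^\top=G_B^{-1}G_N$, so $\max_BH_B$ agrees with $\bar\chi_G$ up to a factor polynomial in $d$.

\section{Trajectory-Restricted Complexity of Exact Solution}\label{sec:main}

\subsection{Trajectory Constants and Generic Directions}

\begin{definition}[Trajectory Constants]
Let $\mathcal T$ be the set of bases that are optimal at some $t\ge0$, and put
\[
\HT:=\max_{B\in\mathcal T}H_B .
\]
If the multiplier $s(t)$ is unique for every $t>0$, put also
\[
s^*:=\lim_{t\downarrow0}s(t),\qquad \HK:=\sup_{t>0}\frac{\|s(t)-s^*\|_\infty}{t}.
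\]
\end{definition}

Each basis is optimal on a closed, possibly empty, interval, and these intervals cover $[0,\infty)$. A unique multiplier is therefore continuous and piecewise affine in $t$, and $s^*$ exists. By \eqref{eq:basic}, its slopes are bounded by $\HT$, so
\begin{equation}\label{eq:HKHT}
\HK\le\HT .
\end{equation}
A point of the path violates the optimality conditions of \eqref{eq:qp} by $tw$. Thus $\HK$ is a restricted Hoffman constant in the spirit of \citet{CMYa}, where $\mathcal K$ is the path and only the multiplier error is measured. It bounds an average slope, so an ill-conditioned face that is crossed quickly need not make it large.

By \eqref{eq:basic}, the slope of each basic variable of each basis has the form $\langle v,w\rangle$. Let $\mathcal V$ be the set of these vectors $v$. It has at most $d2^d$ elements and depends only on $Q$ and $G$.

\begin{definition}[Generic Direction]
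A direction $w\in[0,1]^d$ is \emph{generic} if $|\langle v,w\rangle|\ge2^{-4d}\|v\|_\infty$ for all $v\in\mathcal V$.
\end{definition}

\begin{lemma}\label{lem:generic}
Let the $w_i$ be independent, each uniform on a set of at least $2^{3d}$ multiples of $2^{-4d}$ in $[0,1]$. Then $w$ is generic with probability at least $1-2^{-d}$.
\end{lemma}
\begin{proof}
Fix $v\ne0$ and an index $i$ with $|v_i|=\|v\|_\infty$. Given the other coordinates, the inequality fails only for $w_i$ in an open interval of length $2\cdot2^{-4d}$, which contains at most two of its values. A union bound gives $d2^d\cdot2^{1-3d}\le2^{-d}$.
\end{proof}

In particular, noise of size about $2^{-d}$ makes any prescribed direction generic with high probability.

\subsection{The Trajectory Constant Suffices}

\begin{theorem}[Exact Solution from Trajectory Conditioning]\label{thm:main}
There is a randomized algorithm with the following property. Given an instance of \eqref{eq:qp} satisfying Assumption~\ref{ass} and a generic direction $w$, it returns a basis that is optimal at $t=0$, and hence exact primal and dual solutions. Its expected number of operations is at most
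\begin{itemize}
\item[(i)] $\poly(d,\log(2+\HK))$ if the multiplier is unique for every $t>0$;
\item[(ii)] $\poly(d,\log\HT)$ in all cases.
\end{itemize}
The algorithm does not need to know either constant.
\end{theorem}

The classical argument rounds the data, solves the rounded problem, and applies a proximity theorem. This is not available here, because rounding moves the instance off the path, where nothing is assumed. Instead, we show that at most times $t$ the optimal basis has enough slack to survive rounding. In the following definition, $D$ is a set of variables already known to vanish.

\begin{definition}[Regular Basis]
Let $D\subseteq[d]$, $t>0$, and $K\ge1$. A basis $B$ is \emph{$(D,t,K)$-regular} if it is optimal at $t$, is disjoint from $D$, and satisfies, for all $i,l\in B$ and $j\in N\setminus D$,
\[
\bar x_i(t)>0,\qquad t|P_{il}|\le K\bar x_i(t),\qquad t/K\le\bar s_j(t)\le Kt,\qquad |E_{ji}|\le K .
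\]
\end{definition}

The entries of $\bar x$ may still have wildly different magnitudes, and $S$ is unrestricted. We call a procedure \emph{linear} in certain inputs if it uses them only by forming linear forms in them and testing signs. The coefficients may depend on the other inputs and on the outcomes of earlier tests.

\begin{proposition}[Finding a Regular Basis]\label{prop:solve}
For integers $K\ge2^d$, there is a deterministic procedure $\Solve(D,t,K)$ that is linear in $(b,c,t)$ and halts within $\poly(\log K)$ operations. It either returns a basis that is optimal at $t$ or reports failure. It does not fail if a $(D,t,K)$-regular basis exists.
\end{proposition}

The proof is given in Appendix~\ref{app:solve}. To use the proposition, let $\sigma$ be the largest entry of $s^*$ outside $D$, and let $t$ be somewhat smaller than $\sigma/\HK$. Then the remaining multipliers are not much larger than $\HK t$, and genericity turns this upper bound into regularity. At the same time, $s(t)$ is close enough to $s^*$ to reveal a new index for $D$. The scale $\sigma$ is unknown, and repeated halving of $t$ could take arbitrarily long to reach it. We therefore run \Solve{} with a symbolic $t$, and use its failure at numerical times as evidence that those times are too small. Appendix~\ref{app:main} gives the full proof of Theorem~\ref{thm:main}. It also proves the following version, in which the algorithm draws the direction itself.

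\begin{corollary}[Random Directions]\label{cor:random}
Under Assumption~\ref{ass}, suppose that $\HT\le H$ with probability at least $3/4$ when $w$ is uniform on the grid $(2^{-4d}\mathbb Z\cap[0,1))^d$. Then \eqref{eq:qp} can be solved exactly in an expected $\poly(d,\log H)$ operations.
\end{corollary}

\subsection{The Optimal Face Alone}

It is natural to try to replace $\HT$ by the constant of the last basis on the path. The next result shows that this would settle the general problem. Here \emph{linear feasibility} is the task of finding a point of $\{x\ge0:Wx\le a\}$, or deciding that there is none, for integer $W$ and $a$. A reduction is \emph{strongly polynomial} if its number of operations is polynomial in the dimensions of $W$ and all its numbers have length polynomial in that of the input.

\begin{theorem}[Completeness of Well-Conditioned Optimal Faces]\label{thm:hard}
Linear feasibility has a deterministic strongly polynomial reduction to each of the following problems with rational data.
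\begin{itemize}
\item[(i)] Find the optimal basis $B$ of a linear program in the form \eqref{eq:qp}, under the following promise. The basis is unique, all its basic variables $\bar x_i(0),\bar s_j(0)$ are positive, $H_B\le3$, and $G_B$ is within $1/10$ of a signed permutation matrix in spectral norm.
\item[(ii)] Find the support $\hat{\mathcal A}$ of the minimizer of $\frac12\|A\beta-y\|_2^2+\eta\|\beta\|_1$ over $\beta\in\R^d$, under the following promise. The columns of $A$ have norm at most $1$, the minimizer is unique and strictly complementary, and $1/\sigma_{\min}(A_{\hat{\mathcal A}})=O(\sqrt d)$.
\end{itemize}
\end{theorem}

Hence even a bound \emph{polynomial} in the dimensions and the optimal-face constant would solve linear feasibility in polynomially many operations. The theorem also explains the genericity hypothesis in Theorem~\ref{thm:main}: for $w=0$, the trajectory in (i) consists of the optimal basis alone.

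The proof is given in Appendix~\ref{app:hard}. The new linear program contains variables that represent a guess of the original optimal basis, together with a circuit that recomputes the solution from the guess. A circuit is a triangular system, so it becomes well conditioned after a diagonal scaling. The ill-conditioned original constraints survive only as a very weak skew-symmetric coupling, which holds the correct guess in place.

\section{Case Studies and Extensions}\label{sec:cases}

\subsection{Sparse Regression: LASSO}

Let $A\in\R^{n\times d}$ have columns $a_j$ of norm at most $1$, and let $\eta>0$. Splitting $\beta$ into positive and negative parts puts the LASSO in the form \eqref{eq:qp}, with $2d$ variables, no equations, $\tilde A=[A,-A]$, $Q=\tilde A^\top\tilde A$, and $c=\eta\mathbf1-\tilde A^\top y$. For $w=(w^+,w^-)$, the path consists of the minimizers of
\[
\tfrac12\|A\beta-y\|_2^2+\sum_{j=1}^d\Big((\eta+tw_j^+)[\beta_j]_++(\eta+tw_j^-)[-\beta_j]_+\Big).
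\]
The choice $w=\mathbf1$ gives the ordinary regularization path \citep{OPT}. Lemma~\ref{lem:generic} provides generic weights exponentially close to $\mathbf 1$, although their path may visit other supports.

\begin{corollary}[Exact LASSO]
Let $w$ be generic. Suppose that $1/\sigma_{\min}(A_{\mathcal A})\le H$ for every nonempty support $\mathcal A$ that the path keeps on an interval of positive length. Then an exact LASSO solution can be computed in an expected $O(nd^2)+\poly(d,\log(2+H))$ operations.
\end{corollary}
\begin{proof}
The multiplier $Qx+c+tw$ is unique. For each basis, $P=Q_{BB}^{-1}$ has no zero row, so genericity makes every basic variable a nonconstant function of $t$. Outside finitely many times, the basic variables of an optimal basis $B$ are therefore positive. The solution is then unique, and its support $\mathcal A$ corresponds to $B$ on a whole interval. Since $E^\top=\tilde A_B^\dagger\tilde A_N$, the slope of $s(t)$ there is at most
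\[
1+\max_j\|A_{\mathcal A}^\dagger a_j\|_1\le1+\sqrt d\,H.
\]
This bounds $\HK$, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

The bound involves neither the strict complementarity margin nor the smallest nonzero coefficient. Features that are never active together may be arbitrarily close to collinear.

\subsection{Margin Classification: Support Vector Machines}

The dual SVM without intercept minimizes $\frac12\alpha^\top Q\alpha-\mathbf1^\top\alpha$ over $0\le\alpha\le C$. After adding slack variables, a basis specifies a set $F$ of free support vectors with $Q_{FF}$ nonsingular, and a bound for every other variable. Moving $\alpha_j$ off its bound by one unit changes its slack by one unit, and changes $\alpha_F$ and its slacks by $\pm Q_{FF}^{-1}Q_{Fj}$. Hence
\[
H_B\le2+2\max_{j\notin F}\|Q_{FF}^{-1}Q_{Fj}\|_1 .
\]
By Theorem~\ref{thm:main}(ii), the expected cost of exact training is polynomial in the sample size and in the logarithm of the largest such quantity on a generic path. The smallest eigenvalue of the full kernel matrix does not enter.

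\subsection{Linear and Separable Programs}

Let $\chi(G,b)$ be the maximum of $\|G_B^{-1}G\|_2$ over the \emph{feasible} column bases, that is, those with $G_B^{-1}b\ge0$.

\begin{corollary}\label{cor:lp}
Under Assumption~\ref{ass} with $m\ge1$, problem \eqref{eq:qp} can be solved exactly with an expected number of operations at most
\begin{itemize}
\item[(i)] $\poly(d,\log\chi(G,b))$ if $Q=0$ or $Q=I$;
\item[(ii)] $\poly(d,\log\bar\chi_G)$ if $Q$ is diagonal, whatever its entries.
\end{itemize}
\end{corollary}
\begin{proof}
Let $Q$ be diagonal. Column $j$ of $E^\top$ is the unique minimizer of $u^\top Q_{BB}u$ subject to $G_Bu=G_j$. Every $B\in\mathcal T$ contains a feasible column basis $B'$. If $Q=0$, the minimizer is $G_{B'}^{-1}G_j$, and if $Q=I$ its Euclidean norm is no larger. For positive diagonal weights, the minimizer is a convex combination of the basic solutions of $G_Bu=G_j$ \citep{BT}, and zero weights follow by taking a limit. Thus, for every $w$, we have $\HT\le1+\sqrt d\,\chi(G,b)$ in case (i) and $\HT\le1+\sqrt d\,\bar\chi_G$ in case (ii). Apply Corollary~\ref{cor:random}.
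\end{proof}

Under the local $\delta$-distance condition of \citet{DH}, the feasible tableaus in the slack variables have entries of size at most $1/\delta$. Part (i) then gives a bound polynomial in $\log(1/\delta)$. For a Markov decision process with discount factor $\gamma$, the feasible bases are the policies and $\chi(G,b)\le2\sqrt d/(1-\gamma)$. This recovers the polylogarithmic dependence of \citet{Ye}. For network matrices, part (ii) is a randomized form of the theorem of \citet{Vegh} on quadratic flows.

\section{Discussion}\label{sec:discussion}

The conditioning of one generic homotopy path bounds the cost of solving a convex quadratic program exactly, and it enters only through its logarithm. A well-conditioned optimal face, by contrast, leaves linear programming as hard as it is in general. For exact solution, the distinction between the trajectory and its endpoint is therefore essential unless linear feasibility can be solved in polynomially many operations. Several questions remain.
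\begin{itemize}
\item \textbf{Efficiency:} We have not optimized the polynomial in Theorem~\ref{thm:main}. Where the specialized algorithms cited above apply, their bounds are better.
\item \textbf{Derandomization:} Randomness is used only to choose a direction and to choose times away from breakpoints. We do not know a deterministic form of Corollary~\ref{cor:lp}(i).
\item \textbf{Other Trajectories:} Theorem~\ref{thm:main} does not cover the faces visited by proximal gradient iterates. It covers the unweighted LASSO path only when $w=\mathbf1$ happens to be generic.
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:solve}}\label{app:solve}

Suppose that $B$ is a $(D,t,K)$-regular basis. Below, $C$ denotes quantities bounded by $K^{O(1)}$, with absolute exponents. Note that $2^d\le K$. We put $\epsilon=K^{-e}$, where $e$ is a sufficiently large absolute constant. The quantities $C$ do not depend on $e$.

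The procedure maintains a set $I\subseteq B$, initially empty. If $I$ is a basis that is optimal at $t$, it returns $I$. Otherwise $I\ne B$, and we show how to find an index in $B\setminus I$.

\medskip
\textit{Step 1: The reduced system.} Let $U=[d]\setminus(D\cup I)$. Let $\mathcal R$ be the set of pairs $(x_U,s_U)$ that extend to a solution of \eqref{eq:lin} with $x_D=0$ and $s_I=0$. Gaussian elimination gives the direction space $\mathcal R_0$ of $\mathcal R$, which does not depend on $(b,c,t)$. It also gives a point of $\mathcal R$ that depends linearly on $(b,c,t)$.

The set $\mathcal R$ is described by the tableau \eqref{eq:tab} of the unknown basis $B$, restricted to the indices in $U$. From now on, all vectors, matrices, and the sets $B,N$ are restricted to $U$. Put $\bar\tau=\|\bar x\|_\infty$. Regularity gives
\begin{equation}\label{eq:reg}
\bar\tau>0,\qquad |P_{il}|\le K\bar\tau/t,\qquad |E_{ji}|\le K,\qquad t/K\le\bar s_j\le Kt\quad(j\in N).
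\end{equation}

\medskip
\textit{Step 2: A well-conditioned diagonal form.} By the tableau, $\dim\mathcal R_0=|U|$, and $x^\top s'$ is a symmetric positive semidefinite form on $\mathcal R_0$. Let $X$ be the projection of $\mathcal R_0$ onto the $x$-coordinates. If $(0,s)\in\mathcal R_0$, symmetry gives $s\perp X$. The form therefore descends to $X$.

Use Gram--Schmidt to compute orthogonal bases of $X$ and $X^\perp$, scaling each vector to have maximum norm $1$. Diagonalize the form on $X$ by symmetric Gaussian elimination, always pivoting on the largest diagonal entry. The unit triangular factor has entries of size at most $1$, so it and its inverse have norm $2^{O(d)}$. We obtain a matrix $Z$ with $\|Z\|_2,\|Z^{-1}\|_2\le C$. Its first columns span $X$ and diagonalize the form, and its other columns span $X^\perp$.

Put $\xi=Z^{-1}x$ and $\zeta=Z^\top s$, so that $x^\top s=\xi^\top\zeta$. On $\mathcal R_0$, each $\zeta_l$ in the first group is a fixed nonnegative multiple of $\xi_l$, and each $\xi_l$ in the second group is zero. Counting dimensions, we get
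\begin{equation}\label{eq:diag}
\mathcal R=\{(x,s):\ \alpha_l\xi_l-\gamma_l\zeta_l=r_l\ \text{ for all }l\},
\end{equation}
where $\alpha_l,\gamma_l\ge0$ are not both zero. Only the $r_l$ depend on $(b,c,t)$, and they do so linearly.

\medskip
\textit{Step 3: A short list of scales.} Call the numbers $t\gamma_l/\alpha_l$ and $|r_l|/\alpha_l$, for $\alpha_l>0$, the \emph{candidates}. We claim that some candidate lies in $[\epsilon\bar\tau,\bar\tau/\epsilon]$.

Suppose not, and let $(\bar\xi,\bar\zeta)$ be the coordinates of $(\bar x,\bar s)$. Then $\|\bar\xi\|\le C\bar\tau$ and $\|\bar\zeta\|\le Ct$. Call $l$ \emph{stiff} if $\alpha_l>0$ and $t\gamma_l/\alpha_l<\epsilon\bar\tau$. For stiff $l$, equation \eqref{eq:diag} gives $|\bar\xi_l-r_l/\alpha_l|\le C\epsilon\bar\tau$. Hence $|r_l|/\alpha_l\le C\bar\tau<\bar\tau/\epsilon$. Being a candidate, this number must be below $\epsilon\bar\tau$, and so $|\bar\xi_l|\le C\epsilon\bar\tau$. For every other $l$, we have $\gamma_l>0$ and $\alpha_l/\gamma_l<\epsilon t/\bar\tau$.

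Define $(x',s')\in\mathcal R_0$ by $(\xi'_l,\zeta'_l)=(0,0)$ for stiff $l$, and $(\xi_l',\zeta_l')=(\bar\xi_l,\alpha_l\bar\xi_l/\gamma_l)$ otherwise. Then
\[
\|x'-\bar x\|\le C\epsilon\bar\tau,\qquad\|s'\|\le C\epsilon t .
\]
Since $\bar x_N=0$, we have $\|x'_N\|\le C\epsilon\bar\tau$. The tableau and \eqref{eq:reg} give $\|x'_B\|=\|Ps'_B-E^\top x'_N\|\le C\epsilon\bar\tau$. Thus $\bar\tau\le C\epsilon\bar\tau$, which is a contradiction.

Let $\Lambda$ consist of all positive candidates multiplied by $2^j$, for the integers $|j|\le1+\log_2(1/\epsilon)$. By the claim, $\Lambda$ meets $[\bar\tau,2\bar\tau]$.

\medskip
\textit{Step 4: Approximation at a given scale.} Given $\tau\ge\bar\tau$, we compute $\hat x$ with
\begin{equation}\label{eq:approx}
\|\hat x-\bar x/\tau\|_\infty\le1/8 .
\end{equation}
Measure $x$ in units of $\tau$ and $s$ in units of $t$, and divide equation $l$ of \eqref{eq:diag} by $\max(\alpha_l\tau,\gamma_lt)$. We keep the same symbols for the rescaled objects. The tableau keeps its form and its block $E$. Now
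\[
0\le\bar x\le1,\qquad 1/K\le\bar s_N\le K,\qquad\|P\|_2\le C,\qquad\max(\alpha_l,\gamma_l)=1 .
\]
Since $(\bar x,\bar s)\in\mathcal R$, we also have $|r_l|\le C$. Define
\[
\psi(x,s)=\sum_{l:\,\gamma_l=1}(\alpha_l\xi_l^2-r_l\xi_l)+\sum_{l:\,\gamma_l<1}(\gamma_l\zeta_l^2+r_l\zeta_l).
\]
This function is convex, and it equals $x^\top s$ on $\mathcal R$.

By bisection, round $\alpha_l,\gamma_l,r_l$ and the entries of $Z^{-1}$ and $Z^\top$ to $O(\log K)$ bits, keeping $\alpha_l,\gamma_l\ge0$. Use enough bits that $\psi$ and the residuals in \eqref{eq:diag} change by at most $\epsilon$ on the box $0\le x\le1$, $0\le s\le K$. Minimize the rounded $\psi$ over this box, subject to all rounded residuals being at most $\epsilon$ in absolute value. This is a rational convex quadratic program of encoding length $\poly(\log K)$. Such programs can be solved exactly in time polynomial in their encoding length \citep{KTK}. Let $(\hat x,\hat s)$ be a solution.

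The point $(\bar x,\bar s)$ is feasible for the rounded program, with value at most $\epsilon$. At $(\hat x,\hat s)$, the true residuals and the true value of $\psi$ are therefore at most $2\epsilon$. In each equation of \eqref{eq:diag}, correct a coordinate whose coefficient has size $1$. This gives a point $(x,s)\in\mathcal R$ within $C\epsilon$ of $(\hat x,\hat s)$, with $x,s\ge-C\epsilon$ and $x^\top s\le C\epsilon$. By the tableau,
\[
x^\top s=\sum_{i\in B}\bar x_is_i+\sum_{j\in N}\bar s_jx_j+s_B^\top Ps_B+x_N^\top Sx_N .
\]
Every summand is at least $-C\epsilon$, so every summand is at most $C\epsilon$. As $\bar s_j\ge1/K$, we get $\|x_N\|\le C\epsilon$. Moreover, $\|Ps_B\|_2^2\le\|P\|_2\,s_B^\top Ps_B\le C\epsilon$. The first tableau equation now yields $\|x-\bar x\|\le C\sqrt\epsilon$, which proves \eqref{eq:approx}.

\medskip
\textit{Step 5: Finding an index.} Apply Step 4 to the scales $\tau\in\Lambda$ in decreasing order, and stop when some $\hat x_i\ge1/4$. By \eqref{eq:approx}, this happens at the latest at a scale in $[\bar\tau,2\bar\tau]$. All scales used are thus at least $\bar\tau$, and \eqref{eq:approx} gives $\bar x_i>0$. Hence $i\in B$, and we add it to $I$. After at most $d$ additions, the procedure returns.

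If no regular basis exists, the procedure takes the same steps. It reports failure when a step cannot be carried out, for instance when a system is inconsistent or a rescaled $r_l$ exceeds its bound. It returns a basis only after checking optimality, and it always halts within $\poly(\log K)$ operations.

Finally, each scale $\tau$ is a linear form in $(b,c,t)$ once the signs of the $r_l$ are known. Every rounded number that depends on $(b,c,t)$ is a ratio of two such forms, so its bisection only tests signs of linear forms. The same is true of sorting $\Lambda$ and of the consistency and optimality checks. The procedure is therefore linear in $(b,c,t)$. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:random}}\label{app:main}

For each integer $k\ge4d$, we describe an \emph{attempt} that uses $\poly(k)$ operations and either fails or returns a basis that is optimal at $0$. Put $h=2^k$ and $K=25\cdot8^k$. In Steps 1--4, we assume that $w$ is generic, that $s(t)$ is unique for $t>0$, and that
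\begin{equation}\label{eq:calm}
\|s(t)-s^*\|_\infty\le ht\qquad\text{for all }t>0 .
\end{equation}
We show that the attempt then succeeds with probability at least $1/2$, provided that $k$ exceeds an absolute constant.

\medskip
\textit{Step 1: Typical times.} The nonconstant basic variables of all bases have at most $d2^d$ roots in total. Call $t>0$ \emph{typical} if its distance from each root is at least $2^{-k}t$. All sufficiently small times are typical.

Let $t_0>0$, and let $\theta$ be uniform on the multiples of $2^{-k}$ in $[1,2)$. Each root excludes at most four values of $\theta$. Therefore
\begin{equation}\label{eq:atypical}
\Pr(\theta t_0\text{ is not typical})\le4d2^{d-k}\le k2^{-3k/4}.
\end{equation}
In particular, every interval $[t_0,2t_0]$ contains a typical time.

\begin{lemma}[Bounded Multipliers Imply Regularity]\label{lem:regular}
Let $D\subseteq[d]$ and $J=[d]\setminus D$. Suppose that $t$ is typical, $s_D(t)>0$, and $\|s_J(t)\|_\infty\le25ht$. Then every basis that is optimal at $t$ is $(D,t,K)$-regular. In particular, $\Solve(D,t,K)$ does not fail.
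\end{lemma}
\begin{proof}
Let $B$ be optimal at $t$. By uniqueness $\bar s(t)=s(t)$, so $B\cap D=\emptyset$. A basic variable with slope $\langle v,w\rangle$ has absolute value at least $2^{-k}t|\langle v,w\rangle|\ge4^{-k}t\|v\|_\infty$ at time $t$. By \eqref{eq:basic}, for $i,l\in B$ and $j\in N$,
\[
\bar x_i(t)\ge4^{-k}t|P_{il}|,\qquad\bar s_j(t)\ge4^{-k}t,\qquad\bar s_j(t)\ge4^{-k}t|E_{ji}| .
\]
For $j\in N\setminus D$, we also have $\bar s_j(t)\le25ht$, and so $|E_{ji}|\le K$.

It remains to show that $\bar x_i(t)>0$. Otherwise row $i$ of $P$ vanishes, and so does column $i$. Since $\bar s_N(t)>0$, raising $s_i$ slightly in \eqref{eq:tab} gives a second multiplier for the same $x$. This contradicts uniqueness. The last assertion follows from Lemma~\ref{lem:basis} and Proposition~\ref{prop:solve}.
\end{proof}

\medskip
\textit{Step 2: Phases.} The attempt maintains a set $D$ and a time $\bar t$, initially $\emptyset$ and $+\infty$. Write $J=[d]\setminus D$ and $\sigma=\|s^*_J\|_\infty$, with $\sigma=0$ if $J$ is empty. The number $\sigma$ is unknown to the algorithm. The invariant is
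\begin{equation}\label{eq:inv}
s_j^*>h\bar t\quad\text{for all }j\in D,\qquad\sigma\le6h\bar t .
\end{equation}
By \eqref{eq:calm}, it implies $s_D(t)>0$ for $0<t\le\bar t$.

Each phase ends with a basis that is optimal at $0$ or with an \emph{estimate}, meaning a vector $v\ne0$ such that
\[
\|v-s_J^*\|_\infty\le\tfrac12\|v\|_\infty .
\]
Given an estimate, choose $j\in J$ with $|v_j|=\|v\|_\infty$. Since $s^*\ge0$, we have $s_j^*\ge\|v\|_\infty/2$. Also $\sigma\le3\|v\|_\infty/2$. Adding $j$ to $D$ and replacing $\bar t$ by $\min\{\bar t,\|v\|_\infty/(4h)\}$ therefore preserves \eqref{eq:inv}. There are at most $d+1$ phases.

\medskip
\textit{Step 3: Comparing a time with the unknown scale.} If $\sigma>0$, define the \emph{window}
\[
\mathcal W=[t^*,2t^*],\qquad t^*=\sigma/(24h).
\]
If $\sigma=0$, let $\mathcal W$ stand for all sufficiently small positive times. In both cases, $\mathcal W$ contains a typical time. Moreover, every $t\in\mathcal W$ satisfies $t\le\bar t/2$ and $\|s_J(t)\|_\infty\le\sigma+ht\le25ht$.

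Given $t_0>0$, the following test either produces an estimate or decides that $\mathcal W$ lies strictly on one side of $t_0$. If $t_0>\bar t/2$, then $\mathcal W$ lies below $t_0$. Otherwise draw a fresh $\theta$, put $t=\theta t_0\le\bar t$, and call $\Solve(D,t,K)$. A successful call gives $s(t)$ exactly. Assuming that $t$ is typical, there are three cases.
\begin{itemize}
\item The call succeeds and $\|s_J(t)\|_\infty\ge2ht$. By \eqref{eq:calm}, $s_J(t)$ is an estimate.
\item The call succeeds and $\|s_J(t)\|_\infty<2ht$. Then $\sigma<3ht<6ht_0$, so $\mathcal W$ lies below $t_0$.
\item The call fails. By Lemma~\ref{lem:regular}, $\|s_J(t)\|_\infty>25ht$. Then $\sigma>24ht_0$, so $\mathcal W$ lies above $t_0$.
\end{itemize}

\medskip
\textit{Step 4: Parametric search.} A phase runs $\Solve(D,t,K)$ with $t$ as an indeterminate. By linearity, each test involving $t$ asks for the sign of an affine function of $t$. If the function is constant or has no positive root, its sign on $\mathcal W$ is known. Otherwise we apply Step 3 to its root. Either we obtain an estimate and end the phase, or we learn the sign on $\mathcal W$ and continue.

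Suppose that the symbolic run finishes. It then coincides with the actual run for every $t\in\mathcal W$. Lemma~\ref{lem:regular} applies at a typical time in $\mathcal W$, so the run returns a basis $B$. This basis is optimal throughout $\mathcal W$. If it is optimal at $0$, we return it. By continuity, this happens whenever $\sigma=0$.

Otherwise $\sigma>0$, and we compute $v=\bar s_J(0)$ for the basis $B$. Since $\bar s$ is affine and agrees with $s$ on $\mathcal W$, we have $v=2s_J(t^*)-s_J(2t^*)$. By \eqref{eq:calm},
\[
\|v-s_J^*\|_\infty\le4ht^*=\sigma/6 .
\]
Hence $\|v\|_\infty\ge5\sigma/6$, and $v$ is an estimate.

An attempt makes $\poly(k)$ calls to \Solve. By \eqref{eq:atypical}, all its sampled times are typical with probability at least $1/2$ once $k$ exceeds an absolute constant. In that event it succeeds. If any of our assumptions is violated, the attempt still stops within $\poly(k)$ operations, failing when a step cannot be carried out. It returns a basis only after checking optimality at $0$.

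\medskip
\textit{Step 5: Degenerate problems.} We now drop the uniqueness assumption and suppose that $h\ge\HT$. Replace $b$ by
\[
b(\epsilon)=b+G(\epsilon,\epsilon^2,\dots,\epsilon^d)^\top ,\qquad\epsilon>0.
\]
The new problem is feasible. It is bounded because dual feasibility does not involve $b$. Genericity of $w$ is unaffected.

For each fixed $y\ne0$, the polynomial $y^\top b(\epsilon)$ is nonzero, since $G^\top y\ne0$. For small $\epsilon$, the vector $b(\epsilon)$ therefore lies in no proper subspace spanned by columns of $G$. The columns in the support of any feasible point then span $\R^m$, so the multiplier is unique at every time.

For a fixed basis, the pairs $(b,t)$ with $t\ge0$ at which it is optimal form a polyhedron. Its projection onto the $b$-coordinates is closed. Hence, for small $\epsilon$, every basis on the perturbed trajectory belongs to the original $\mathcal T$. By \eqref{eq:HKHT}, the perturbed problem satisfies \eqref{eq:calm}.

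The whole attempt is linear in $(b,c)$, because the roots $t_0$, the sampled times, the estimates, and $\bar t$ are linear forms in $(b,c)$. We can thus run it on $b(\epsilon)$ symbolically. Each form is stored as a polynomial of degree at most $d$ in $\epsilon$, and its sign is that of its lowest nonzero coefficient. There are finitely many random outcomes, so the symbolic attempt agrees with the actual attempt for all small $\epsilon$. It therefore succeeds with probability at least $1/2$. The returned basis is optimal at $t=0$ for all small $\epsilon$, and hence for $\epsilon=0$.

\medskip
\textit{Step 6: Unknown constants.} For $k=4d,4d+1,\dots$, make one plain attempt and one symbolically perturbed attempt, until one succeeds. Let $H$ denote $\HK$ in case (i) and $\HT$ in case (ii). From some $k_*=O(d+\log(2+H))$ onward, each round succeeds with probability at least $1/2$. The expected cost is at most
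\[
\sum_{k<k_*}\poly(k)+\sum_{k\ge k_*}2^{-(k-k_*)}\poly(k)=\poly(k_*).
\]
This proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor:random}, draw a fresh $w$ in each round. By Lemma~\ref{lem:generic}, it is generic and satisfies $\HT\le H$ with probability at least $1/4$. Each round with $k\ge k_*$ then succeeds with probability at least $1/8$, and the same calculation applies. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Let $\Delta$ be $2$ plus the dimensions of $W$ plus the sum of the absolute values of the input integers. By Cramer's rule and Hadamard's inequality, every number below is a ratio of integers bounded by $\Delta^{\poly}$, where the exponent is polynomial in the dimensions. The construction has a fixed number of parameters that must be sufficiently large or small. Each can be taken to be $\Delta^{\pm e}$ for a suitable polynomially bounded $e$, and is computed with $O(e)$ operations. The reduction is therefore strongly polynomial.

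\medskip
\textit{Step 1: A nondegenerate homogeneous problem.} The feasibility problem is solved by any optimal basis of
\[
\min\{x_0:\ Wx-x_0\mathbf1\le a,\ x\ge0,\ x_0\ge0\}.
\]
Apply the standard lexicographic perturbation, adding successive powers of a small positive number to the right-hand sides and to the costs. The perturbed program is feasible, bounded, and primal and dual nondegenerate. Its unique optimal basis is also optimal for the unperturbed program.

After clearing denominators, its optimality conditions read
\[
\xi\ge0,\qquad M_0\xi+r\ge0,\qquad\xi^\top(M_0\xi+r)=0,
\]
where $\xi$ collects the primal and dual variables, $M_0$ is skew-symmetric, and all data are integers. Let $\xi^*$ be the solution and $F$ its support. By nondegeneracy, $M_0\xi^*+r$ is positive outside $F$, and $(M_0)_{FF}$ is nonsingular. It suffices to find $F$.

A nonsingular real skew-symmetric matrix has positive determinant. Put
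\[
M=\begin{pmatrix}M_0&r\\-r^\top&0\end{pmatrix},\qquad p^*=\det\big((M_0)_{FF}\big)\begin{pmatrix}\xi^*\\1\end{pmatrix},\qquad q^*=Mp^* .
\]
Both vectors are integral. The last entry of $q^*$ vanishes because $r^\top\xi^*=0$. If $\pi^*$ is the indicator vector of the support of $p^*$, then
\begin{equation}\label{eq:bits}
\pi_i^*=1\ \Rightarrow\ p_i^*\ge1,\ q_i^*=0;\qquad\qquad\pi_i^*=0\ \Rightarrow\ p_i^*=0,\ q_i^*\ge1 .
\end{equation}

\medskip
\textit{Step 2: A circuit that recomputes the solution.} We build variables $z_1,\dots,z_L$, each with two constraints. The first variables are the \emph{bits} $\pi_i$, constrained by $0\le\pi_i\le1$. Every later variable is a \emph{gate}, constrained by
\[
z_k\ge0,\qquad z_k\ge\ell_k(z_1,\dots,z_{k-1}),
\]
where the input $\ell_k$ is affine with integer coefficients. Define the \emph{intended point} $z^*$ by $\pi=\pi^*$ and $z_k^*=[\ell_k(z^*)]_+$ for gates. The construction does not use $z^*$.

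A \emph{signal} is an integer affine function of the variables, and its \emph{value} is its value at $z^*$. Signals can be added and multiplied by integer constants. They can also be multiplied by bits. Indeed, let the signal $g$ have value in $(-R,R)$, for an integer $R$, and add a gate $z_k$ with input $g+R-3R(1-\pi_i)$. This input has nonzero value, and the signal $z_k-R\pi_i$ has value $\pi_i^*g(z^*)$.

Let $\Pi$ be the diagonal matrix of all bits but the last. At $\pi^*$, the system
\[
(\Pi M_0\Pi+I-\Pi)\,\xi=-\Pi r
\]
has solution $\xi^*$ and determinant $\det((M_0)_{FF})$. By Cramer's rule, each $p_i^*$ is a determinant whose entries are integer polynomials of degree at most two in the bits. By \citet{MV}, a determinant is the sum, over the source--sink paths of an explicit acyclic graph of polynomial size, of the products of the edge labels. Each label is a matrix entry or $\pm1$. Evaluating this sum vertex by vertex uses only the three operations above, with intermediate values bounded by $\Delta^{\poly}$. We thus obtain a vector $g$ of signals with value $p^*$, using polynomially many gates.

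Finally, add output gates $p_i$ with input $g_i-(1-\pi_i)$, and $q_i$ with input $(Mg)_i-\pi_i$. By \eqref{eq:bits}, their inputs have nonzero values, and the gates have values $p_i^*$ and $q_i^*$.

Write all the constraints as $z\ge0$ and $u:=\Gamma z-\omega\ge0$. The matrix $\Gamma$ is lower triangular, with diagonal entry $-1$ for bits and $+1$ for gates. For each $k$, exactly one of $z_k^*$ and $u_k^*$ is zero.

\medskip
\textit{Step 3: A skew-symmetric coupling.} Define an affine map $\Phi:\R^L\to\R^L$ by its components on the bits and the output gates:
\[
\Phi_\pi=q-p,\qquad\Phi_p=2Mp-q+\pi-\mathbf1,\qquad\Phi_q=p-\pi .
\]
Its other components are zero. Its linear part $\Omega$ is skew-symmetric. At the intended point,
\[
\Phi_\pi=q^*-p^*,\qquad\Phi_p=q^*-(\mathbf1-\pi^*),\qquad\Phi_q=p^*-\pi^* .
\]
By \eqref{eq:bits}, the component on a bit is at least $1$ if the bit is $0$, and at most $-1$ if the bit is $1$. The component on a gate is nonnegative, and it is zero if the gate has positive value.

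Let $\Gamma_*$ be the matrix of the constraints tight at $z^*$. Its row $k$ is $e_k^\top$ if $z_k^*=0$, and is row $k$ of $\Gamma$ otherwise. We have shown that $\Gamma_*^{-\top}\Phi(z^*)$ is nonnegative, with entries at least $1$ on the bits.

To make all entries positive, let $\varphi_k=\rho^k$ for gates and $\varphi_k=0$ for bits, with $\rho>0$ small. The matrix $\Gamma_*^{-\top}$ is upper triangular, with diagonal entry $1$ for gates and all entries bounded by $\Delta^{\poly}$. For small $\rho$, the vector $\Gamma_*^{-\top}\varphi$ is therefore positive on the gates and smaller than $1$ in absolute value on the bits.

Put $f=\Phi(0)+\varphi$. Then there are $y^*,v^*\ge0$ with
\begin{equation}\label{eq:strict}
\Omega z^*+f=y^*+\Gamma^\top v^*,\qquad y_k^*>0\iff z_k^*=0,\qquad v_k^*>0\iff u_k^*=0 .
\end{equation}

\medskip
\textit{Step 4: The linear program.} Consider
\begin{equation}\label{eq:hardlp}
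\min\ f^\top z-\omega^\top v\quad\text{subject to}\quad u-\Gamma z=-\omega,\quad y+\Gamma^\top v-\Omega z=f,\quad z,u,y,v\ge0 .
\end{equation}
The starred point is feasible. Since $\Omega$ is skew-symmetric, the objective equals $z^\top y+u^\top v$ on the solutions of the equations. These solutions also satisfy
\[
(z-z^*)^\top(y-y^*)+(u-u^*)^\top(v-v^*)=0 .
\]
On them, the objective is therefore
\begin{equation}\label{eq:reduced}
y^{*\top}z+v^{*\top}u+z^{*\top}y+u^{*\top}v .
\end{equation}
Let $B$ be the support of the starred point. It contains exactly one variable from each pair $(z_k,u_k)$ and each pair $(y_k,v_k)$. By \eqref{eq:strict}, the coefficients in \eqref{eq:reduced} vanish on $B$ and are positive outside $B$.

Now rescale. Replace $z_k,u_k$ by the new variables $\rho^kz_k,\rho^ku_k$, and multiply equation $k$ of the first group by $\rho^k$. Do the same for $y_k,v_k$ and the second group with the factor $\rho^{2L+1-k}$. The equations keep their form, with
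\[
\Gamma_{kj}\ \text{replaced by}\ \rho^{k-j}\Gamma_{kj},\qquad\Omega_{kj}\ \text{replaced by}\ \rho^{2L+1-k-j}\Omega_{kj}.
\]
As $\rho\to0$, the new constraint matrix $G$ tends to a matrix $G^0$ whose columns are signed coordinate vectors. The two variables of a pair share a coordinate, and different pairs have different coordinates. Choose $\rho$ so small that the absolute values of the entries of $G-G^0$ sum to at most $1/10$.

Then $G^0_B$ is a signed permutation matrix, and $G_B$ is within $1/10$ of it. So $B$ is a basis. Its basic primal variables are positive, and by \eqref{eq:reduced} so are its reduced costs. It is therefore the unique optimal basis. Moreover, $\|G_B^{-1}G_j\|_1\le11/9$ for every $j$, so $H_B\le3$. Finally, $B$ determines $\pi^*$, and hence $F$. This proves (i).

\medskip
\textit{Step 5: The LASSO.} Write the rescaled program as $\min\{c^\top x:Gx=b,\ x\ge0\}$, with solution $x^*$. Add a variable $x_0\ge0$ of cost zero and the equation $\mathbf1^\top x+x_0=R'$, where $R'>\mathbf1^\top x^*$. Call the new data $(G',b',c')$, and let $d$ be the new number of variables. The basis $B'=B\cup\{0\}$ is optimal, with positive basic variables and positive reduced costs $s^*_j$ for $j\notin B'$. By block inversion, $\|(G'_{B'})^{-1}\|_2=O(\sqrt d)$.

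The sum of the variables is now fixed, so the cost $\mu=\mathbf1+\delta c'$ is equivalent to $c'$ for every $\delta>0$. Take $\delta$ small and put
\[
A=\tfrac12G'\diag(\mu)^{-1},\qquad y=\tfrac12b' .
\]
The columns of $A$ have norm at most $1$, and $\|A_{B'}^{-1}\|_2=O(\sqrt d)$. In the variables $\beta=\diag(\mu)x$, the program becomes $\min\{\mathbf1^\top\beta:A\beta=y,\ \beta\ge0\}$. Its dual solution $\lambda$ satisfies $(A^\top\lambda)_j=1$ for $j\in B'$, and
\[
(A^\top\lambda)_j=1-\delta s_j^*/\mu_j\in(0,1)\qquad\text{for }j\notin B' .
\]
For small $\eta>0$, the vector $\hat\beta_{B'}=A_{B'}^{-1}(y-\eta\lambda)$ is positive. Extend it by zeros. Then $A^\top(y-A\hat\beta)=\eta A^\top\lambda$ equals $\eta$ on $B'$ and lies in $(0,\eta)$ elsewhere. These are the LASSO optimality conditions, with strict complementarity. Since $A_{B'}$ is nonsingular, $\hat\beta$ is the unique minimizer. Its support is $B'$, which determines $B$. This proves (ii). \qed

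\end{document}
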